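# Tight Last-Iterate Generalization Bounds for the Perceptron in the Multi-Epoch Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case test error of the weight vector that the Perceptron returns after $K$ epochs over $n$ i.i.d. examples with margin $\gamma$. Classical bounds of order $1/(\gamma^2n)$ cover a single epoch followed by voting, and a run that continues to convergence, which may take $1/\gamma^2$ epochs. We address the range between them, $2\le K\le c/\gamma^2$ for a universal constant $c$. If all epochs use the same order, the sample complexity of expected error $\varepsilon$ is
$$\frac1{\gamma\varepsilon}\Bigl(\frac{\Theta(1)}{K\gamma^2}\Bigr)^{K}.$$
For fixed $K$ the error is therefore $\Theta(\gamma^{-2K-1}/n)$, and for some $K$ of order $1/\gamma^2$ the sample complexity is exponential in $1/\gamma^2$. If the sample is reshuffled in every epoch, the sample complexity is $\Theta(1/(\gamma^4\varepsilon))$ throughout the range. The upper bounds hold for every conservative mistake-bound learner, and the lower bounds hold for the unmodified Perceptron.

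## 1 Introduction

This paper concerns the generalization of the Perceptron (Rosenblatt, 1958) when it is stopped after a given number of epochs. We represent a labeled example $(x,y)\in\mathbb R^d\times\{\pm1\}$ by the vector $z=yx$. Given a sample $z_1,\dots,z_n$ from a distribution $\mathcal D$, the goal is to find a vector $w$ with small error
$$\operatorname{err}(w)=\Pr_{z\sim\mathcal D}\bigl[\langle w,z\rangle\le0\bigr].$$
The Perceptron starts from $w=0$ and reads the sample $K$ times. On each example it applies the rule
$$w\leftarrow w+z\qquad\text{if }\langle w,z\rangle\le0,\tag{1}$$
and at the end it returns its last iterate. If the data lie in the unit ball and are separable with margin $\gamma$, it makes at most $1/\gamma^2$ updates (Novikoff, 1962).

There are two classical ways to turn this mistake bound into a bound on the error. The first makes one pass and then votes over the iterates or selects among them (Littlestone, 1989; Freund and Schapire, 1999; Cesa-Bianchi et al., 2004). The second cycles through the sample until no mistakes remain and applies a leave-one-out argument (Vapnik and Chervonenkis, 1974). Both give the optimal rate $O(1/(\gamma^2n))$. Hanneke and Kontorovich (2021) proved that the second also attains the optimal high-probability bound.

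Neither argument covers the common practice of running a few epochs and keeping the final vector. Online-to-batch conversions need fresh examples, so they are valid only for one pass (see the discussion in Cotter et al., 2012). The leave-one-out argument needs a vector that fits the sample, which is guaranteed only after $1/\gamma^2$ epochs. Freund and Schapire (1999) already experimented with multiple epochs and noted that their theory did not explain the results. To our knowledge, the worst-case error at an intermediate number of epochs has remained unknown.

We determine this error for all $2\le K\le c/\gamma^2$, up to a constant factor in the margin (see Table 1). It is much larger than either classical bound suggests. With a fixed order, each of the first few additional epochs multiplies it by $\Theta(1/\gamma^2)$. Reshuffling stops this growth at $\Theta(1/(\gamma^4n))$.

| Reference | Output | Epochs | Order | Expected error |
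|---|---|---|---|---|
| Freund and Schapire (1999) | vote | $K=1$ | — | $O\bigl(\frac1{\gamma^2n}\bigr)$ |
| Vapnik and Chervonenkis (1974) | last iterate | until convergence | fixed | $O\bigl(\frac1{\gamma^2n}\bigr)$ |
| **This work** (Theorem 1) | last iterate | $2\le K\le c/\gamma^2$ | fixed | $\frac1{\gamma n}\bigl(\frac{\Theta(1)}{K\gamma^2}\bigr)^K$ |
| **This work** (Theorem 2) | last iterate | $2\le K\le c/\gamma^2$ | reshuffled | $\Theta\bigl(\frac1{\gamma^4n}\bigr)$ |

*Table 1: Worst-case error of the Perceptron at margin $\gamma$. The lower bounds in the last two rows hold once $n$ is large enough for the stated quantity to fall below a constant.*

### 1.1 Summary of contributions

1. For a fixed order, Theorem 1(i) bounds the expected error by $\frac{2\sqrt M}{n+1}\sum_{j=1}^K\binom Mj$, where $M=\lfloor1/\gamma^2\rfloor$. We bound the area under the learning curve by a counting argument. We then show that no single sample size carries more than a $\sqrt M/(n+1)$ fraction of that area.

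2. Theorem 1(ii) gives a matching lower bound. We show that the Perceptron on separable data can simulate a class of counter programs. We then give a program that uses each epoch to locate the end of the sample more precisely.

3. For random reshuffling, Theorem 2 gives matching upper and lower bounds of order $1/(\gamma^4n)$.

4. Appendix A extends the upper bounds to all conservative learners. It also exhibits distributions on which a second epoch raises the expected error from $O(n^{-2/5})$ to a constant.

**Open problems.** The worst-case sample complexity is exponential in $1/\gamma^2$ for some $K\le c/\gamma^2$, and it is linear in $1/\gamma^2$ for $K\ge1/\gamma^2$. We do not locate the transition between these regimes. Our fixed-order construction uses dimension $O(n)$ and features at very different numerical scales, so the rates in constant dimension or with bounded precision also remain open.

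### 1.2 Additional related work

**Multi-pass SGD.** The closest negative result is due to Vansover-Hager et al. (2025), who show that a second epoch can ruin SGD in nonsmooth stochastic convex optimization. Following Livni (2024), they store information about the sample in the iterate, and our lower bounds use this idea too. Their construction relies on a large generalization gap, and they ask whether extra epochs can also hurt when the gap is necessarily small.

Our results give such an example for classification. The Perceptron's output is a sum of at most $M$ training examples, so its generalization gap is $O(\sqrt{M\log n/n})$ (Graepel et al., 2005). We do not resolve their question for convex losses.

**Deletion arguments.** Our upper bounds compare a run with the shorter runs obtained by deleting examples. Dereziński and Dong (2026) and Schliserman and Koren (2026) use such comparisons to pass from cumulative to last-iterate bounds for SGD on quadratic and on smooth convex losses, respectively. They control a deletion through the nonexpansiveness of the updates, which fails for (1). We use instead that deleting an example that causes no update leaves the output unchanged. This property also underlies the leave-one-out bound of Vapnik and Chervonenkis (1974) and the stable compression schemes of Bousquet et al. (2020).

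## 2 Setup and main result

**Problem setup.** A distribution $\mathcal D$ has *margin* $\gamma\in(0,1]$ if, for some unit vector $u$, almost every $z\sim\mathcal D$ satisfies $\|z\|\le1$ and $\langle u,z\rangle\ge\gamma$. We write $M=\lfloor1/\gamma^2\rfloor$, and we say that $w$ *misclassifies* $z$ if $\langle w,z\rangle\le0$.

Let $z_1,z_2,\dots$ be i.i.d. from $\mathcal D$. We denote by $w_{n,K}$ the output of (1) after $K$ epochs, each of which reads $z_1,\dots,z_n$ in this order. Shuffling once before training gives the same distribution of outputs. We denote by $w^{\mathrm{rr}}_{n,K}$ the output when each epoch uses an independent uniformly random order.

The *sample complexity* of error $\varepsilon$ is the least $n_0$ such that the expected error is at most $\varepsilon$ for all $n\ge n_0$ and all distributions with margin $\gamma$, in any dimension.

### 2.1 Main result

**Theorem 1.** *There is a universal constant $c>0$ such that the following hold for every $\gamma\in(0,1]$.*

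*(i) For all $n,K\ge1$ and every distribution with margin $\gamma$,*
$$\mathbb E\operatorname{err}(w_{n,K})\le\frac{2\sqrt M}{n+1}\sum_{j=1}^K\binom Mj .$$
*For $K\le M$, the right-hand side is at most $\frac2{\gamma n}\bigl(\frac e{K\gamma^2}\bigr)^K$.*

*(ii) For every $2\le K\le c/\gamma^2$ there is a number $\Psi\ge\frac1\gamma\bigl(\frac c{K\gamma^2}\bigr)^K$ with the following property. For every $n\ge\Psi$, some finitely supported distribution with margin $\gamma$ satisfies*
$$\Pr\bigl[\operatorname{err}(w_{n,K})\ge c\Psi/n\bigr]\ge c .$$

For $\varepsilon\le c^2/4$, part (ii) with $n=\lfloor c^2\Psi/(2\varepsilon)\rfloor$ gives expected error at least $2\varepsilon$. Together with part (i), this shows that the sample complexity is $\frac1{\gamma\varepsilon}\bigl(\Theta(1)/(K\gamma^2)\bigr)^K$. The lower bound does not exploit tie-breaking: on the event that we construct, $\langle w,z\rangle\ne0$ after the first step.

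## 3 Proof of main result

Sections 3.1 and 3.2 prove the upper bound. They fix $K$ and study the learning curve
$$\varepsilon_n=\mathbb E\operatorname{err}(w_{n,K})\qquad(n\ge0),$$
where $w_{0,K}=0$. Sections 3.3–3.6 prove the lower bound.

### 3.1 From the area under the learning curve to a single sample size

We first limit how sharply the learning curve can peak.

**Lemma 1.** *If $n+1\ge2M$, then $\displaystyle\varepsilon_n\le\frac{\sqrt M}{n+1}\sum_{t\ge0}\varepsilon_t$.*

The proof deletes all examples that never cause an update. This expresses the learning curve as a mixture of negative binomial curves, each of which is spread over many sample sizes.

*Proof.* We may assume that the sum is finite. The *support* of a run is the set of positions at which it updates in at least one epoch. Let $f_s(n)$ be the contribution to $\varepsilon_n$ of runs whose support has size $s$. A run whose output has positive error can be extended by one more update. By the mistake bound (Lemma 7), $f_s(n)=0$ for $s\ge M$.

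Call $y=(y_1,\dots,y_s)$ *full* if the $K$-epoch run on $y$ has support $\{1,\dots,s\}$, and let $w(y)$ be the output of that run. For $0\le i\le s$, consider the $K$ weight vectors that this run holds after reading $i$ entries of an epoch. Let $C_i(y)$ be the set of examples that none of these vectors misclassifies, and let $q_i=\mathcal D(C_i(y))$.

Fix positions $t_1<\dots<t_s$, and put $t_0=0$ and $t_{s+1}=n+1$. The run on $z_1,\dots,z_n$ has support $\{t_1,\dots,t_s\}$ if and only if both of the following hold:

- the sequence $y=(z_{t_1},\dots,z_{t_s})$ is full;
- $z_t\in C_i(y)$ whenever $t_i<t<t_{i+1}$.

In both directions, induction on the steps shows that the run makes the same updates as the run on $y$. In particular, its output is $w(y)$. Summing over the positions gives
$$f_s(n)=\mathbb E_{y\sim\mathcal D^s}\Bigl[\mathbf 1\{y\text{ is full}\}\operatorname{err}(w(y))\sum_{g_0+\dots+g_s=n-s}\ \prod_{i=0}^sq_i^{g_i}\Bigr],$$
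where the $g_i$ range over nonnegative integers.

Let $(U_0,\dots,U_s)$ be uniform on the probability simplex. Dirichlet's integral gives $\mathbb E\prod_iU_i^{g_i}=s!\prod_ig_i!/n!$. By the multinomial theorem, the inner sum equals $\binom ns\mathbb E(\sum_iU_iq_i)^{n-s}$. Hence there is a nonnegative measure $\mu_s$ on $[0,1]$, independent of $n$, such that
$$f_s(n)=\binom ns\int\theta^{n-s}\,d\mu_s(\theta),\qquad\sum_{t\ge s}f_s(t)=\int\frac{d\mu_s(\theta)}{(1-\theta)^{s+1}} .$$
The last sum is finite, so $\mu_s$ has no atom at $1$. Since $s+1\le M\le(n+1)/2$, Lemma 8 gives, for every $\theta\in[0,1]$,
$$\binom ns\theta^{n-s}(1-\theta)^{s+1}=\frac{s+1}{n+1}\binom{n+1}{s+1}(1-\theta)^{s+1}\theta^{n-s}\le\frac{\sqrt{s+1}}{n+1}.$$
Therefore $f_s(n)\le\frac{\sqrt M}{n+1}\sum_tf_s(t)$. Summing over $s$ proves the lemma. ∎

### 3.2 Bounding the area

The area $\sum_t\varepsilon_t$ is the expected number of mistakes of an online learner that retrains from scratch, for $K$ epochs, after each new example. This number has a deterministic bound.

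**Lemma 2.** *Almost surely, there are at most $\sum_{j=1}^K\binom Mj$ indices $t\ge0$ for which $w_{t,K}$ misclassifies $z_{t+1}$.*

*Proof.* The *profile* of the run on $z_1,\dots,z_t$ is the vector $(m_1,\dots,m_K)$ of the numbers of updates in its epochs. The entries sum to at most $M$, and an entry equal to zero is followed only by zeros. So there are at most $\binom Mj$ profiles with exactly $j$ nonzero entries. The profile at $t=0$ is zero.

Let $v_1,\dots,v_K$ be the weight vectors at the ends of the epochs of this run, and append $z_{t+1}$ to the sample. If no $v_j$ misclassifies $z_{t+1}$, the profile does not change. Otherwise, let $j$ be the first index for which $v_j$ does. Then $m_1,\dots,m_{j-1}$ are unchanged and $m_j$ grows by one.

Thus the profile never decreases in lexicographic order. It increases strictly whenever $v_K=w_{t,K}$ misclassifies $z_{t+1}$. The number of such $t$ is therefore at most the number of nonzero profiles. ∎

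*Proof of Theorem 1(i).* If $n+1<2M$, the claimed bound exceeds $1$. Otherwise, taking expectations in Lemma 2 gives $\sum_t\varepsilon_t\le\sum_{j=1}^K\binom Mj$, and Lemma 1 applies. The second form follows from the standard inequality $\sum_{j\le K}\binom Mj\le(eM/K)^K$. ∎

### 3.3 Simulating counters with the Perceptron

We describe the hard distributions as programs. A *counter system* consists of a finite set $\mathcal X$ of *symbols*, divided into blocks numbered $1,2,\dots$. A symbol $x$ has a block $\beta(x)$, a *channel* in $\{1,2\}$, a count $N(x)$ that is initially zero, and a *score*
$$\sigma(x)=a_x+\sum_{y:\ \beta(y)\le\beta(x)}a_{xy}N(y).$$
We require that $a_x\in\mathbb Z+\frac12$ and $a_{xy}\in\mathbb Z$. We also require the restriction of $(a_{xy})$ to each block to be symmetric and positive semidefinite. A symbol is *active* if its score is negative.

The system reads a sequence over $\mathcal X$ and three further symbols: a start symbol $\mathsf s$ and two resets $\mathsf r_1,\mathsf r_2$. Both channels are initially open, and the rules are as follows.

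- If an active symbol is read while its channel is open, it *fires*: its count grows by one and its channel closes.
- Reading $\mathsf r_i$ opens channel $i$.
- In all other cases nothing changes.

**Lemma 3.** *For every counter system and integer $m\ge1$, the symbols can be mapped to vectors in the unit ball, separable with margin $1/(6\sqrt m)$, so that the following holds. Suppose the system and the Perceptron read the same sequence, which begins with $\mathsf s$ and causes at most $m$ firings. Then the resulting weight vector misclassifies exactly the active symbols of the open channels and the resets of the closed channels.*

*Proof.* Put $\beta(\mathsf s)=0$ and $a_{x\mathsf s}=a_x$. For $\lambda>0$, define a symmetric matrix on $\mathcal X\cup\{\mathsf s\}$ by $G_{\mathsf{ss}}=1$ and
$$G_{xy}=G_{yx}=\lambda^{\beta(x)}\Bigl(a_{xy}+\frac{\mathbf 1\{x=y\}}{4m}\Bigr)\qquad\text{for }x\in\mathcal X,\ \beta(y)\le\beta(x).$$
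As $\lambda\to0$, the matrix $(\lambda^{-(\beta(x)+\beta(y))/2}G_{xy})$ tends to a block diagonal positive definite matrix. So for small $\lambda$, $G$ is the Gram matrix of some vectors $v_x$.

For counts with sum at most $m$, let $W=v_{\mathsf s}+\sum_{y\in\mathcal X}N(y)v_y$. Uniformly over these finitely many count vectors,
$$\langle W,v_{\mathsf s}\rangle=1+O(\lambda),\qquad\langle W,v_x\rangle=\lambda^{\beta(x)}\Bigl(\sigma(x)+\frac{N(x)}{4m}+O(\lambda)\Bigr)\quad(x\in\mathcal X).$$
We have $|\sigma(x)|\ge\frac12$ and $N(x)/(4m)\le\frac14$. Fix $\lambda$ so small that $\langle W,v_{\mathsf s}\rangle>0$ and, for all $x\in\mathcal X$, $\|v_x\|\le1$ and $\langle W,v_x\rangle$ lies in $(-1,1)$ and has the sign of $\sigma(x)$.

Let $e_1,e_2,e_3$ be orthonormal and orthogonal to all these vectors, and let $\delta=1/(2\sqrt m)$. Define
$$z_x=e_i+v_x\quad(x\text{ in channel }i),\qquad z_{\mathsf r_i}=-e_i+\delta e_3,\qquad z_{\mathsf s}=v_{\mathsf s}+\delta e_3 .$$
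We claim that from the first step on, the weight vector is
$$w=W+\sum_{i\text{ closed}}e_i+(1+r)\delta e_3,$$
where $r\le m$ is the number of times a closed channel has been reopened. A vector of this form satisfies $\langle w,z_{\mathsf s}\rangle>0$ and
$$\langle w,z_x\rangle=\mathbf 1\{i\text{ closed}\}+\langle W,v_x\rangle,\qquad\langle w,z_{\mathsf r_i}\rangle=-\mathbf 1\{i\text{ closed}\}+\frac{1+r}{4m}.$$
So it misclassifies exactly the symbols listed in the lemma. The next Perceptron step therefore matches the next step of the system, and the claim follows by induction.

All the examples have norm at most $\sqrt2$. The vector $u=e_1+e_2+2e_3/\delta$ has inner product at least $1$ with each of them, and $\|u\|^2\le18m$. Dividing all examples by $\sqrt2$ does not change the updates, and it gives margin $1/(6\sqrt m)$. ∎

We will use the lemma as follows. If a symbol $\mathsf b$ in channel 1 is active at the end of the run, then either $\mathsf b$ or $\mathsf r_1$ is misclassified. Hence
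$$\operatorname{err}(w)\ge\min\{\mathcal D(\mathsf b),\mathcal D(\mathsf r_1)\}.\tag{2}$$

### 3.4 A program that locates the end of the sample

A symbol of probability $q$ can stay active for only about $m/q$ steps before it exhausts the budget of $m$ firings. To obtain error $q$, we must therefore activate it within about $m/q$ steps of the end of the last epoch.

The program approaches this point in stages. In the first epoch, a clock counts occurrences of a rare symbol and signals that the end is near. In epoch $j$, after the signal, the program marks rare examples until it sees the beginning of the sample again. In epoch $j+1$ it waits for the marked examples to return, and the last of them gives a more accurate signal.

**Parameters.** Let $B$ be a sufficiently large universal integer, and suppose $2\le K\le1/(288B^5\gamma^2)$. Set
$$\ell=\Bigl\lfloor\frac1{144B^2\gamma^2}\Bigr\rfloor,\quad k=\frac\ell K,\quad m=4B^2\ell,\quad\Lambda=10m,\quad\Psi=B^3\ell^{3/2}k^{K-1}.$$
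Then $k\ge B^3$ and $1/(6\sqrt m)\ge\gamma$. For $n\ge\Psi$, set
$$\Delta=\frac n{\sqrt\ell},\qquad p=\frac{k^{K-1}}\Delta,\qquad q=\ell p=\frac\Psi{B^3n}\le B^{-3}.$$
For $1\le j\le K-1$, set
$$p_j=\frac p{k^{K-1-j}},\qquad h_j=\frac p{4^{K-1-j}},\qquad L_j=\Bigl\lceil\frac{Bpn}{2^{K-1-j}}\Bigr\rceil .$$
We have $B\Delta\le n/10$, $p_1=k/\Delta$, $p_j\le h_j$ and $\sum_jL_j\le4Bpn$. Since $k^{K-1}\ge kK/2=\ell/2$, we also have $p\ge\ell/n$.

**Marking a symbol.** To mark a symbol $x$, we give it a *partner* $\bar x$ in the same block. Given a positive integer $\kappa$ and an affine function $g$ of the counts, called the *gate*, define
$$R(x)=N(x)-\kappa N(\bar x),\qquad\sigma(x)=\Lambda^2R(x)+g,\qquad\sigma(\bar x)=\tfrac12-\kappa\Lambda^2R(x).$$
As long as $|g|<\Lambda^2$, this has the following effect.

- If $R(x)=0$, then $x$ is active exactly when $g<0$, and $\bar x$ is inactive.
- If $R(x)>0$, then $\bar x$ is active and $x$ is not.
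- If $R(x)<0$, then $x$ is active and $\bar x$ is not.

For $\kappa=2$, the *register* $R(x)$ moves through $0,1,-1,0$. A symbol that fires through its gate thus fires once more after its partner has fired.

**The system.** The table lists the families of symbols. Each family forms a block together with its partners, if it has any. The blocks are ordered as follows: anchors, clock, 1-heads, 1-ticks, …, $(K-1)$-heads, $(K-1)$-ticks, $\mathsf b$.

| Family | Size | Gate or score | Total probability |
|---|---|---|---|
| anchors | $\lceil n/B\rceil$ | gate $A-\frac12$, with $\kappa=K+1$ | $B^{-2}$ |
| clock $\mathsf c$ | $1$ | score $N(\mathsf c)-\ell+\frac12$ | $\ell/(n-4-2B\Delta)$ |
| $j$-heads | $L_j$ | gate $g_j+H_j$, with $\kappa=2$ | $h_j$ |
| $j$-ticks | $L_j$ | gate $g_j$, with $\kappa=2$ | $p_j$ |
| $\mathsf b$ | $1$ | score $g_K$ | $q$ |

Here $A$ is the total count of the anchors and $H_j$ is the total count of the $j$-heads, excluding partners. With $P_j=-\sum_{x\text{ a }j\text{-tick}}R(x)$, the functions $g_j$ are
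$$g_1=\Lambda\bigl(\ell-N(\mathsf c)\bigr)+A-\tfrac32,\qquad g_{j+1}=\Lambda(2-H_j)+P_j+A-j-\tfrac32 .$$
Partners use channel 2, and all symbols in the table use channel 1.

This is a valid counter system. Each $g_j$ involves only blocks that precede the blocks in which it is used. Within a block, the coefficient matrix is a sum of matrices $\Lambda^2(1,-\kappa)^\top(1,-\kappa)$ on the pairs $(x,\bar x)$ and, for anchors, heads and the clock, an all-ones matrix on the family. As long as there have been at most $m$ firings, every gate is at most $\Lambda m+4m<\Lambda^2$ in absolute value, and
$$H_j\le1\quad\Longrightarrow\quad g_{j+1}\ge\Lambda-3m>0.\tag{3}$$

**The distribution.** Within a family all symbols are equally likely. The partners of the anchors share probability $1/6$ equally, and every other partner has probability $\ell/n$. Each reset has probability $1/6$.

Call the clock, the heads and the ticks *sparse*. The sparse symbols have total probability at most $6p$, and their partners have total probability at most $8Bq$. The remaining probability, which is at least $1/4$, goes to $\mathsf s$.

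### 3.5 Typical samples

Let $\tau_0$ be the position of the $\ell$-th copy of $\mathsf c$ in the sample. For $1\le j\le K-1$, let $\eta_j$ be the first position after $\tau_{j-1}$ that holds a $j$-head. Let $\tau_j$ be the larger of $\eta_j$ and the position of the last $j$-tick, if there is one.

The *key positions* are those of the first $\ell$ copies of $\mathsf c$, the positions $\eta_j$, and, for each $j$, the positions of the $j$-ticks after $\tau_{j-1}$.

**Lemma 4.** *With probability at least $1/(288B^2)$, the sample begins with $\mathsf s$, $\mathsf r_1$, an anchor, $\mathsf r_1$, and has the following properties.*

*(a) $n-3B\Delta\le\tau_0\le n-B\Delta$, and all the positions $\eta_j$ exist.*

*(b) The symbols at positions $3$, $\eta_j$ and $\tau_j$ ($j\ge1$) each occur only once.*

*(c) If $x$ is $z_3$, a head or a tick, then $\mathsf r_2,\bar x$ occur consecutively between positions $5$ and $n/2$.*

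*(d) The number of $j$-ticks after $\tau_{j-1}$, summed over $j$, plus the number of copies of $\mathsf b$ after $\tau_{K-1}$, is at most $B^2\ell$.*

*(e) A copy of $\mathsf r_1$ separates every key position from the preceding sparse symbol, if there is one.*

*Proof.* The first four symbols are as required with probability at least $1/(144B^2)$. Condition on them. We show that the remaining properties fail with total probability $O(1/B)$, which is at most $1/2$ for large $B$.

*(a)* Extend the sample to the right by independent draws. Then $\tau_0-4$ is a sum of $\ell$ independent geometric variables, so $\tau_0$ has mean $n-2B\Delta$ and variance at most $\Delta^2$. By Chebyshev's inequality, the bounds on $\tau_0$ fail with probability at most $B^{-2}$.

Next, scan positions $n,n-1,\dots,5$, continuing with independent draws if necessary. Put $\zeta_K=n+1$, and let $\zeta_j$ be the last position before $\zeta_{j+1}$ that holds a $j$-head. Then
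$$\mathbb E[n+1-\zeta_j]=\sum_{i=j}^{K-1}\frac1{h_i}\le\frac2{h_j}.$$
By Markov's inequality, $\zeta_1>n-B\Delta$ except with probability $2/(Bk)$. For $j\ge2$, Wald's identity bounds the expected number of $(j-1)$-ticks in $[\zeta_j,n]$ by $2p_{j-1}/h_j=\frac2k(4/k)^{K-1-j}$. These bounds sum to at most $4/k$.

Suppose that $\tau_0<\zeta_1$ and that there are no such ticks. If $\tau_{j-1}<\zeta_j$, then $\eta_j$ exists and is at most $\zeta_j$, so $\tau_j<\zeta_{j+1}$. By induction, all the $\eta_j$ exist.

*(b)* The anchor $z_3$ recurs with probability at most $1/B$. The positions $\eta_j$ and $\tau_j$ depend only on the families of the sampled symbols. Given the families, the members are independent and uniform. So the failure probability at level $j$ is at most $n(h_j+p_j)/L_j\le(2/B)\,2^{-(K-1-j)}$, and these bounds sum to at most $4/B$.

*(c)* The range contains at least $n/5$ disjoint pairs of consecutive positions. The property therefore fails with probability at most $e^{-B/360}$ for $z_3$, and at most $e^{-\ell/30}$ for a given head or tick. The number of heads and ticks is at most
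$$8Bpn\le8B\sqrt\ell\,e^{\ell\log k/k}\le8B\sqrt\ell\,e^{\ell/60}.$$
Since $\ell\ge B^3$, a union bound suffices.

*(d)* Under (a), the relevant 1-ticks lie in the last $\lfloor3B\Delta\rfloor$ positions, which hold at most $3Bk$ of them in expectation. For $j\ge2$, scanning backward shows that the expected number of $j$-ticks with no later $(j-1)$-tick is at most $p_j/p_{j-1}=k$. In the same way, the expected number of copies of $\mathsf b$ with no later $(K-1)$-tick is at most $q/p=\ell$. The total is at most $5B\ell$. By Markov's inequality, the probability that (a) holds and (d) fails is at most $5/B$.

*(e)* Under (a) and (d) there are at most $2B^2\ell$ key positions. Within positions $5,\dots,n$, condition on the subsequence of sparse symbols, of length $S$, and on the number $S'$ of copies of $\mathsf r_1$. The subsequence determines which of its entries are key. Its interleaving with the copies of $\mathsf r_1$ is uniform, so the gap before a given entry contains no $\mathsf r_1$ with probability $S/(S+S')$. This ratio, taken to be zero if $S=0$, has expectation at most $6p/(1/6)=36p$. So the probability that (a) and (d) hold and (e) fails is at most $72B^2\ell p\le72/B$. ∎

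### 3.6 The run on a typical sample

**Lemma 5.** *On a sample as in Lemma 4, the $K$ epochs cause at most $m$ firings, and $\mathsf b$ is active at the end.*

*Proof.* Write $(j,t)$ for the step that reads position $t$ in epoch $j$. We follow the run for as long as there have been at most $m$ firings. The count at the end of the proof shows that this limit is never exceeded. We first suppose that $\mathsf b$ is prevented from firing.

*Anchors.* The anchor $z_3$ fires at step $(1,3)$. From then on the gate of the anchors is positive, so no other anchor ever fires. By (c), the partner of $z_3$ fires in the first epoch, which sets $R(z_3)=-K$. Hence $z_3$ fires in every epoch, and by (b) it fires only at position 3. So $A=j$ from step $(j,3)$ until step $(j+1,3)$.

Apart from $z_3$, which is followed by a reset, only sparse symbols close channel 1. By (e), this channel is open at every key position in every epoch.

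*Gates.* We prove the following by induction on $j$:
$$g_j>0\ \text{ before step }(j,\tau_{j-1}),\qquad g_j=A-j-\tfrac12\ \text{ after that step}.\tag{4}$$
For $j=1$ this holds because the clock fires at its first $\ell$ occurrences and never again.

Assume (4) for some $j\le K-1$. Positions 1–4 hold no heads or ticks. So whenever a head or tick is read, $g_j=-\frac12$ if the step lies in the *window* $\{(j,t):t>\tau_{j-1}\}$, and $g_j>0$ otherwise.

The gate $g_j+H_j$ therefore lets exactly one head fire, at step $(j,\eta_j)$. By (c), its partner fires no later than the middle of epoch $j+1$. The head occurs only at position $\eta_j>n/2$, so it fires for the second and last time at step $(j+1,\eta_j)$. Thus $H_j\le1$ before that step and $H_j=2$ after it.

The register of a $j$-tick can move from $0$ to $1$ only in the window. By (c), from the middle of epoch $j+1$ on, all these registers lie in $\{-1,0\}$, and $P_j$ counts those equal to $-1$. Each tick with register $-1$ occurs at a key position in $(\tau_{j-1},\tau_j]$, so it fires by step $(j+1,\tau_j)$. After that step, $P_j=0$.

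If $\tau_j>\eta_j$, the tick at position $\tau_j$ fired in the window and occurs nowhere else. In that case $P_j\ge1$ from the middle of epoch $j+1$ until step $(j+1,\tau_j)$.

We can now evaluate $g_{j+1}$:

- Before step $(j+1,\eta_j)$, it is positive by (3).
- Between that step and step $(j+1,\tau_j)$, it equals $P_j-\frac12>0$.
- After step $(j+1,\tau_j)$, it equals $A-j-\frac32$.

This proves (4) for $j+1$.

*The last epoch.* By (4) with $j=K$, the symbol $\mathsf b$ is inactive before step $(K,\tau_{K-1})$. Preventing it from firing has therefore changed nothing up to that step. After it, the only active symbols are $\mathsf b$ and $z_3$, and $z_3$ is not read again. No score depends on $N(\mathsf b)$, so $\mathsf b$ remains active to the end.

*The number of firings.* The anchor, the heads and their partners fire at most $4K$ times in total, and the clock fires $\ell$ times. Each move of a tick's register from $0$ to $1$ accounts for at most three firings. By (d), the total is at most $4K+\ell+3B^2\ell\le m$. ∎

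*Proof of Theorem 1(ii).* Realize the system by Lemma 3, which gives a distribution with margin $\gamma$. By Lemmas 4 and 5 and inequality (2),
$$\Pr\Bigl[\operatorname{err}(w_{n,K})\ge\frac\Psi{B^3n}\Bigr]\ge\frac1{288B^2}.$$
Since $\ell\ge1/(288B^2\gamma^2)$, we have
$$\Psi\ge B^3\sqrt\ell\,\Bigl(\frac\ell K\Bigr)^K\ge\frac1\gamma\Bigl(\frac1{288B^2K\gamma^2}\Bigr)^K.$$
The claim follows with $c=1/(288B^5)$. ∎

## 4 Epoch-independent bounds for random reshuffling

The construction above relies on examples returning to the same positions in every epoch. Under reshuffling, the worst-case error stops growing after the second epoch.

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold for every $\gamma\in(0,1]$.*

*(i) For all $n,K\ge1$ and every distribution with margin $\gamma$, $\ \mathbb E\operatorname{err}(w^{\mathrm{rr}}_{n,K})\le2M^2/(n+1)$.*

*(ii) For every $2\le K\le c/\gamma^2$ there is a number $\Psi\ge c/\gamma^4$ with the following property. For every $n\ge\Psi$, some finitely supported distribution with margin $\gamma$ satisfies $\Pr[\operatorname{err}(w^{\mathrm{rr}}_{n,K})\ge c\Psi/n]\ge c$.*

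Theorem 1(i) bounds the error after one epoch by $O(1/(\gamma^3n))$. So even with reshuffling, a second epoch increases the worst-case error by a factor of $\Omega(1/\gamma)$. We prove part (ii) in Appendix C. Part (i) rests on the following lemma.

**Lemma 6.** *Fix $T$ examples and an initial weight vector from which every order of these examples causes at most $M$ updates. In a uniformly random order, the last step is an update with probability at most $M(M+1)/(2T)$.*

*Proof.* Let $f_r(t)$ be the probability that the $r$-th update occurs at step $t$, with $f_r(0)=0$. Take an order in which it occurs at step $t+1$, and choose one of the $t+1-r$ earlier steps $i$ that made no update. Moving the example at step $i$ to position $t+1$ gives an order in which the $r$-th update occurs at step $t$. The new order and the index $i\le t$ determine the old order. Hence
$$(t+1-r)f_r(t+1)\le t\,f_r(t)\qquad(0\le t<T).$$
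Summing over $t$ gives $Tf_r(T)\le r\sum_tf_r(t)\le r$. Summing over $r\le M$ proves the lemma. ∎

*Proof of Theorem 2(i).* Run $K$ reshuffled epochs on $T=n+1$ examples, and let $I$ be the index read at the very last step. Deleting $I$ from every epoch gives a reshuffled run on $n$ i.i.d. examples. Its output $w'$ is distributed as $w^{\mathrm{rr}}_{n,K}$ and is independent of $z_I$.

The index $I$ is uniform and independent of the first $K-1$ epochs. So it causes an update in those epochs with probability at most $M/T$. If it does not, the full run holds the vector $w'$ just before its last step. In that case $w'$ misclassifies $z_I$ exactly when the last step is an update.

We apply Lemma 6 conditionally on the sample and the first $K-1$ epochs, and obtain
$$\mathbb E\operatorname{err}(w')\le\frac MT+\frac{M(M+1)}{2T}\le\frac{2M^2}{n+1}.\qquad∎$$

## A Applications

### A.1 Conservative online learners

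A deterministic online learner is *conservative* if its state changes only when it makes a mistake. The proofs of the upper bounds use only this property of the Perceptron and its mistake bound. They therefore give the following.

**Corollary 1.** *Suppose a conservative learner makes at most $M$ mistakes on every sequence drawn from some set of $\mathcal D$-probability one. After $K$ epochs on $n$ i.i.d. examples, its final hypothesis has expected error at most $\frac{2\sqrt M}{n+1}\sum_{j=1}^K\binom Mj$ with a fixed order, and at most $2M^2/(n+1)$ with reshuffling.*

For example, the corollary applies to Winnow on monotone disjunctions of $r$ out of $d$ variables, with $M=O(r\log d)$ (Littlestone, 1988).

### A.2 Additional epochs on the same distribution

**Corollary 2.** *For arbitrarily large $n$, there are separable distributions of each of the following kinds.*

*(i) The expected error is $O(n^{-2/5})$ after one epoch and $\Omega(1)$ after two epochs in the same order.*

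*(ii) The expected error is $O(\log^2n/n)$ after any number of reshuffled epochs, and it is $\Omega(1)$ after $K$ epochs in the same order for some $K=\Theta(\log n)$.*

*Proof.* Take $n=\lceil\Psi\rceil$ in Theorem 1(ii), so that the expected error is $\Omega(1)$, and let $\gamma\to0$. Theorem 1(ii) bounds $n$ from below, and Theorem 1(i) then bounds it from above.

For $K=2$ these bounds give $n=\Theta(\gamma^{-5})$, and Theorem 1(i) with one epoch yields (i). For $K=\lfloor c/(e\gamma^2)\rfloor$ they give $\log n=\Theta(1/\gamma^2)$, and Theorem 2(i) yields (ii). ∎

## B Auxiliary lemmas

**Lemma 7** (Novikoff, 1962). *Suppose every vector $z$ in a sequence satisfies $\|z\|\le1$ and $\langle u,z\rangle\ge\gamma$, for a fixed unit vector $u$. Then the Perceptron started at $0$ makes at most $1/\gamma^2$ updates on the sequence.*

The next bound is a form of Stirling's estimate (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7), combined with the fact that the left-hand side is largest at $\theta=a/T$.

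**Lemma 8.** *For integers $1\le a<T$ and $\theta\in[0,1]$,*
$$\binom Ta\theta^a(1-\theta)^{T-a}\le\sqrt{\frac T{2\pi a(T-a)}} .$$
*In particular, the left-hand side is at most $1/\sqrt a$ if $a\le T/2$.*

## C Proof of the lower bound in Section 4

The program learns in the first epoch which of $\ell$ rare symbols are present. In the last epoch it waits until each of them has fired twice, which happens about $n/\ell$ steps before the end.

*Proof of Theorem 2(ii).* Let $B$ be a sufficiently large universal integer, and set
$$\ell=\lfloor1/(72B\gamma^2)\rfloor,\qquad m=2B\ell,\qquad\Lambda=10\ell,\qquad\Psi=B\ell^2.$$
Then $1/(6\sqrt m)\ge\gamma$. If $c$ is small enough, the assumption $2\le K\le c/\gamma^2$ gives $\ell\ge\max\{B,K\}$ and $\Psi\ge c/\gamma^4$.

Fix $n\ge\Psi$ and consider the following counter system. Each row is a block, and $A=N(\mathsf a)$.

| Symbol | Channel | Score | Probability of each |
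|---|---|---|---|
| $\mathsf a$ | 1 | $-\frac12$ | $1/n$ |
| $\mathsf t_i$, $i\le\ell$ | 1 | $\Lambda(N(\mathsf t_i)-1)+K-A-\frac32$ | $1/n$ |
| $\mathsf d_i$, $i\le\ell$ | 2 | $2N(\mathsf d_i)-N(\mathsf t_i)+\frac12$ | $\ell/n$ |
| $\mathsf b$ | 1 | $\Lambda(K-A)+\sum_i\bigl(2N(\mathsf d_i)-N(\mathsf t_i)\bigr)-\frac12$ | $\ell^2/n$ |

Each reset has probability $1/4$. The symbol $\mathsf s$ has the remaining probability, which is at least $1/4$. While $A\le K$, the scores have the following meaning.

- The tick $\mathsf t_i$ is active exactly when its count is $0$, or its count is $1$ and $A\ge K-1$.
- The symbol $\mathsf d_i$ is active exactly when $\mathsf t_i$ has fired and $\mathsf d_i$ has not.
- The symbol $\mathsf b$ is inactive while $A<K$.

*A good event.* Call a tick *single* if it occurs exactly once in the sample. Let $E$ be the event that the following four conditions hold:

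- The first symbol read is $\mathsf s$.
- The symbol $\mathsf a$ occurs exactly once in the sample.
- In epoch $K-1$, at least half of the single ticks precede $\mathsf a$. We call these ticks *late*.
- In epoch $K$, the symbol $\mathsf a$ comes after position $n/2$.

The first two conditions hold with probability at least $\frac14(1-1/n)^{n-1}\ge1/(4e)$. Given them and the multiset of sampled symbols, the last two are independent, and each has probability at least $1/2$. So $\Pr[E]\ge1/(16e)$.

Outside a part of $E$ of probability $O(1/B)$, the following also hold.

1. *There are at least $\ell/4$ single ticks, at most $2\ell$ occurrences of ticks, at most $2\ell^2$ copies of $\mathsf b$, and at least $n/8$ copies of $\mathsf r_1$.* The number of single ticks has mean at least $\ell/e$. Its indicators have pairwise covariances at most $1/n$, so its variance is at most $2\ell$. The other three counts are binomial. Chebyshev's inequality gives failure probability $O(1/\ell)$.

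2. *For every $i$, the symbols $\mathsf r_2,\mathsf d_i$ occur consecutively in the first half of epoch $K$.* Taken on its own, this epoch is an i.i.d. sequence. So the failure probability is at most $\ell e^{-\ell/20}$.

3. *Restrict each epoch to $\mathsf a$, the ticks and $\mathsf r_1$. Then $\mathsf a$ immediately follows an $\mathsf r_1$ in every epoch, and so does every tick in epochs $1$ and $K$.* Given a multiset with one $\mathsf a$ that satisfies item 1, there are at most $5\ell$ requirements. Each fails with probability at most $(2\ell+1)/(n/8)$, for a total of at most $120/B$.

4. *In epoch $K$, at most $B\ell$ copies of $\mathsf b$ follow all the late ticks.* Condition on the first $K-1$ epochs, and suppose there are at least $\ell/8$ late ticks and at most $2\ell^2$ copies of $\mathsf b$. The expected number of such copies is then at most $16\ell$, and Markov's inequality gives failure probability at most $16/B$.

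For large $B$, the event $E$ and items 1–4 hold together with probability at least $1/100$.

*The run.* On this event, $\mathsf a$ fires once in every epoch, and every tick in the sample fires in the first epoch. Before epoch $K$, a late tick is read only when $A\le K-2$. So it enters epoch $K$ with count $1$.

By item 2, before $\mathsf a$ fires in epoch $K$, the symbol $\mathsf d_i$ has fired exactly for the ticks $\mathsf t_i$ that are in the sample. Once $A=K$, we therefore have
$$\sigma(\mathsf b)=\sum_{\mathsf t_i\text{ in the sample}}\bigl(2-N(\mathsf t_i)\bigr)-\tfrac12 .$$
Thus $\mathsf b$ cannot fire until $A=K$ and all the ticks in the sample have count $2$. By item 3, both conditions are met during epoch $K$, and this happens no earlier than the last late tick. From then on $\mathsf b$ stays active.

By item 4, there are at most $K+3\ell+B\ell\le m$ firings. Lemma 3 and inequality (2) now give a distribution with margin $\gamma$ for which
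$$\Pr\Bigl[\operatorname{err}(w^{\mathrm{rr}}_{n,K})\ge\frac{\Psi}{Bn}\Bigr]\ge\frac1{100}.\qquad∎$$
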